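# Assumption-Free Risk Bounds Using a Tilted Leave-One-Out Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose a variant of leave-one-out cross-validation that gives a finite-sample upper confidence bound on the risk, for every learning algorithm and every distribution. The method deletes a few training examples one at a time, preferring those with small leave-one-out loss, and returns a mixture of the resulting predictors. We show that the bound is tight whenever the leave-one-out estimate happens to be accurate, with no stability assumption. If the estimate has sub-Gaussian error, the bound matches that of an oracle who knows this fact, including the leading constant. In particular, the precision of a fresh test set of size $n$ costs only $O(\sqrt{n\ln(1/\delta)})$ deleted examples. We prove that this number is optimal up to a logarithmic factor for polynomially small $\delta$. The method also gives full conformal prediction a training-conditional coverage guarantee.

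## 1 Introduction

A learned predictor is often required to come with a guarantee on its error rate. When labeled data are scarce, the same $n$ examples must pay for both the predictor and the guarantee. Holding out $s$ examples certifies the risk to within about $\sqrt{\ln(1/\delta)/s}$, for any learning algorithm. A precision of order $n^{-1/2}$ therefore costs a constant fraction of the data.

Leave-one-out cross-validation tests on every example and trains on almost all of them. It is often accurate to order $n^{-1/2}$, but for some algorithms it is wrong by a constant [KR99]. Blum, Kalai and Langford [BKL99] showed that cross-validation is at least as accurate as a single held-out fold. They also introduced progressive validation, which gives the hold-out guarantee to a mixture of $s$ predictors. Langford [Lan05] posed the deviations of cross-validation as an open problem.

Sharper guarantees have relied on further properties of the algorithm, usually stability [RW78, DW79, BE02, FV19, BBJM20] or stable compression [CG23]. The property must be known in advance, and black-box tests cannot establish stability from a sample comparable in size to the training set [KB23]. Aden-Ali et al. [ACSZ23] avoid stability, but they need a worst-case bound on the leave-one-out error, lose a constant factor, and train on as few as $n/4$ examples. PAC-Bayes bounds based on excess losses [MGG19, WZCS24] are always valid, but they gain only when predictors trained on nested samples have similar losses on individual examples.

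This work leaves a basic question open. *Is there a confidence bound that is valid for every algorithm, and has the precision of leave-one-out whenever leave-one-out is in fact accurate?*

We answer it affirmatively with a *tilted leave-one-out* method. Its bound is a weighted average of $s$ leave-one-out estimates plus $O(\ln(1/\delta)/s)$. Suppose that the leave-one-out estimate has mean absolute error $\sigma$. Then, with $s$ of order $1/\sigma$, the bound typically exceeds the true risk by $O(\sigma\ln(1/\delta))$. For sub-Gaussian errors the leading term improves to $\sigma\sqrt{2\ln(1/\delta)}$. If these conditions fail, the bound may be loose, but it remains valid.

The method returns the same kind of mixture as progressive validation. The difference is that the validation examples are chosen *after* their losses are seen. The likelihood ratio that pays for this choice replaces each single validation loss by a full leave-one-out average. Paying for a data-dependent choice in this way is the principle behind PAC-Bayes bounds [Cat07], including those that average over training subsets [LM07]. The product of normalizing constants that appears is the weight of sequential importance sampling [RR55]. Our contributions are the deletion rule and the analysis of its tightness. We show that the accumulated leave-one-out error controls how far the remaining sample is from i.i.d., which in turn controls the next error.

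## 2 Risk certificates

Let $S$ consist of $n$ i.i.d. examples from an unknown distribution $D$. A predictor $h$ has loss $\ell(h,z)\in[0,1]$ and risk $R(h)=\mathbb E_{z\sim D}\,\ell(h,z)$. The risk of a mixture of predictors is the corresponding average of their risks.

A learning algorithm $A$ maps finite multisets of examples to predictors. This covers randomized and order-dependent algorithms, since we can attach to each example an independent random tag and derive the order and the seed from the tags. All functions are assumed measurable.

For a sample $T=\{z_1,\dots,z_t\}$, let $T^{-i}$ be $T$ without $z_i$. The leave-one-out losses and their mean are
$$
\ell_i(T)=\ell\big(A(T^{-i}),z_i\big),\qquad L(T)=\frac1t\sum_{i=1}^t\ell_i(T).
$$

A *certifier with budget* $s$ outputs a number $U$ and a mixture $\hat h$ of predictors $A(T)$, where $T\subseteq S$ and $|T|\ge n-s$. It is *valid* if
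$$
\Pr\big(R(\hat h)>U\big)\le\delta\qquad\text{for every }A\text{ and }D.
$$
Its *slack* is $U-R(\hat h)$. Throughout, $1\le s<n$, $0<\delta<1$ and $\Lambda=\ln(1/\delta)$.

To describe the accuracy of ordinary leave-one-out, let $S_t'$ be an i.i.d. sample of size $t$, and put
$$
L'_t=L(S'_t),\qquad R'_t=R\big(A((S'_t)^{-1})\big).
$$
Primed variables always refer to i.i.d. samples. By symmetry, $\mathbb E L'_t=\mathbb E R'_t$.

Accuracy does not require stability. For example, let $z$ be uniform on $[0,1)$, and let $A(T)$ have loss 1 at $z$ if $(az+\sum_{z'\in T}z')\bmod 1<1/2$, and loss 0 otherwise. For $a\in\{1,2\}$ the risk is always $1/2$, and removing one training example changes the loss at a test point with probability $1/2$. If $a=1$, all leave-one-out losses coincide, so $|L'_t-R'_t|=1/2$. If $a=2$, they are independent fair bits, because a nonsingular integer matrix preserves the uniform distribution on the torus. A certifier must be valid in the first case, and we want it to be tight in the second.

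## 3 The tilted leave-one-out method

Algorithm 1 builds the predictors and the certificate, and Algorithm 2 makes predictions.

**Algorithm 1: The tilted leave-one-out method (training)**

> **input:** sample $S_n=S$, budget $s$, tilt $\eta\in(0,1)$, confidence $\delta$
>
> **for** $t=n,n-1,\dots,n-s+1$:
>
> 1. Compute $L_t=L(S_t)$ and the weight $c_t=\eta/(1-\eta L_t)$.
> 2. Draw an index $i$ with probability $\dfrac{1-\eta\,\ell_i(S_t)}{t\,(1-\eta L_t)}$.
> 3. Set $S_{t-1}=S_t^{-i}$ and $h_t=A(S_{t-1})$.
>
> **output:** the weighted predictors $(h_t,c_t)$ and the certificate
> $$U=\frac{\sum_t c_tL_t+\Lambda}{C},\qquad\text{where } C=\sum_t c_t.$$

**Algorithm 2: The tilted leave-one-out method (testing)**

> **given:** the weighted predictors $(h_t,c_t)$ and a test instance
>
> **output:** the prediction of $h_t$, where $t$ is drawn with probability $c_t/C$

Sums and products over $t$ run over $n-s<t\le n$ unless stated otherwise. Write $R_t=R(h_t)$. The mixture $\hat h$ of Algorithm 2 has risk $\sum_tc_tR_t/C$, so
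$$
U-R(\hat h)=\frac{\sum_t c_t(L_t-R_t)+\Lambda}{C}. \tag{1}
$$
If the loss is convex in the prediction, Jensen's inequality shows that $U$ also bounds the risk of the deterministic weighted average of the $h_t$.

Algorithm 1 calls $A$ about $sn$ times. Section 5.3 reduces this cost.

## 4 Bound on the risk

For $n-s\le t\le n$, define
$$
M_t=\prod_{u=t+1}^n\frac{1-\eta L_u}{1-\eta R_u},\qquad M_n=1.
$$
The sample $S_t$ is not i.i.d., but weighting by $M_t$ undoes the selection.

**Lemma 1.** *For every nonnegative function $g$ of a multiset of size $t$,*
$$
\mathbb E\,[M_t\,g(S_t)]\le\mathbb E\,g(S'_t).
$$

*Proof.* We use downward induction on $t$. The case $t=n$ is trivial. Suppose the claim holds at $t$, and let $g$ be a function of multisets of size $t-1$. Condition on the run until $S_t$ is formed, which determines $M_t$. The factor $1-\eta L_t$ in $M_{t-1}$ cancels the same factor in the deletion probability, so
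$$
\mathbb E\,[M_{t-1}\,g(S_{t-1})]=\mathbb E\,[M_t\,G(S_t)],
$$
where
$$
G(T)=\frac1t\sum_{i=1}^t\frac{1-\eta\,\ell(A(T^{-i}),z_i)}{1-\eta\,R(A(T^{-i}))}\;g(T^{-i}).
$$
The function $G$ is nonnegative and symmetric, so the induction hypothesis gives $\mathbb E[M_tG(S_t)]\le\mathbb E\,G(S'_t)$. In an i.i.d. sample, $z_i$ is independent of $T^{-i}$. Each fraction therefore has conditional mean 1 given $T^{-i}$, and $\mathbb E\,G(S'_t)=\mathbb E\,g(S'_{t-1})$. ∎

Taking $g=1$ gives $\mathbb E M_{n-s}\le1$. By Markov's inequality, $\ln M_{n-s}\le\Lambda$ with probability at least $1-\delta$. On the other hand, the inequality $\ln x\ge1-1/x$ gives
$$
\ln M_t\ \ge\ \sum_{u=t+1}^n\Big(1-\frac{1-\eta R_u}{1-\eta L_u}\Big)=\sum_{u=t+1}^n c_u(R_u-L_u). \tag{2}
$$
Hence the numerator of (1) is nonnegative with probability at least $1-\delta$. We have proved the following.

**Theorem 1.** *For every algorithm $A$, distribution $D$, budget $s$ and tilt $\eta$, the output of Algorithm 1 satisfies $\Pr(R(\hat h)>U)\le\delta$.*

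## 5 Bound on the slack

Accuracy of leave-one-out is a statement about i.i.d. samples, whereas Algorithm 1 uses samples selected by their losses. For an unstable algorithm, even one selected deletion could change every prediction. We control this effect through the accumulated overestimate
$$
Y_t=\sum_{u=t+1}^n c_u(L_u-R_u)_+,\qquad Y=Y_{n-s}.
$$
Put $\theta=\eta/(1-\eta)$, so that $\eta\le c_t\le\theta$ and $1/(1-\eta)=1+\theta$. By (1),
$$
U-R(\hat h)\le\frac{Y+\Lambda}{\eta s}. \tag{3}
$$
By (2) we have $M_t\ge e^{-Y_t}$, so Lemma 1 gives
$$
\mathbb E\,[e^{-Y_t}g(S_t)]\le\mathbb E\,g(S'_t). \tag{4}
$$

We also need a version of (4) that includes the next deletion. For a nonnegative function $\varphi$, take $g(T)=\frac1t\sum_i\varphi\big(L(T),R(A(T^{-i}))\big)$. Each index is deleted with probability at most $(1+\theta)/t$, and $Y_t$ is determined before this deletion. Therefore
$$
\mathbb E\,[e^{-Y_t}\varphi(L_t,R_t)]\le(1+\theta)\,\mathbb E\,\varphi(L'_t,R'_t). \tag{5}
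$$

### 5.1 Analysis for the first-moment case

**Assumption 1.** $\mathbb E|L'_t-R'_t|\le\sigma$ for all $n-s<t\le n$.

Classical variance bounds give $\sigma=O(\sqrt{k/n})$ for the $k$-nearest-neighbor rule when $s\le n/2$ [RW78, DW79]. The assumption also holds with $\sigma=O(n^{-1/2})$ for the unstable example of Section 2 with $a=2$.

Take $\eta=1/2$, so that $\theta=1$. Since $L'_t-R'_t$ has mean zero, its positive part has mean at most $\sigma/2$. By (5),
$$
\mathbb E\,[e^{-Y_t}c_t(L_t-R_t)_+]\le\sigma .
$$
Telescoping and using $1-e^{-x}\le x$, we get
$$
1-e^{-Y}=\sum_t\big(e^{-Y_t}-e^{-Y_{t-1}}\big)\le\sum_te^{-Y_t}c_t(L_t-R_t)_+ .
$$
Thus $\mathbb E[1-e^{-Y}]\le s\sigma$. This has two consequences.

- By Markov's inequality, $\Pr(Y>1)\le s\sigma/(1-e^{-1})\le2s\sigma$.
- For any set $\mathcal B$ of samples, (4) and $Y_t\le Y$ give
$$
\Pr(S_t\in\mathcal B)\le\mathbb E\,[e^{-Y_t}1(S_t\in\mathcal B)]+\mathbb E[1-e^{-Y}]\le\Pr(S'_t\in\mathcal B)+s\sigma .
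$$

Together with (3), these prove the next theorem.

**Theorem 2.** *Let $\eta=1/2$ and suppose Assumption 1 holds. With probability at least $1-2s\sigma$,*
$$
U-R(\hat h)\le\frac{2(\Lambda+1)}{s}.
$$
*Moreover, the law of each training set $S_t$ is within total variation distance $s\sigma$ of that of an i.i.d. sample.*

For $\beta\ge\sigma$ and $s=\lfloor\beta/\sigma\rfloor$, the slack is $O(\sigma(\Lambda+1)/\beta)$ with probability at least $1-2\beta$. By comparison, an analyst who knew Assumption 1 and applied Markov's inequality to the ordinary estimate would add a term of order $\sigma/\delta$. The second statement of the theorem shows that tightness is not bought by damaging the predictors.

### 5.2 Analysis for the sub-Gaussian case

Call a random variable $V$ *$\tau$-sub-Gaussian* if $\mathbb E e^{\lambda V}\le e^{\lambda^2\tau^2/2}$ for all $\lambda>0$.

**Assumption 2.** Both $L'_t-R'_t$ and $R'_t-L'_t$ are $\sigma$-sub-Gaussian for all $n-s<t\le n$.

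An oracle who knew this assumption would report the Chernoff bound $L(S)+\sigma\sqrt{2\Lambda}$. With probability at least $1-\beta$, its slack would be at most
$$
\sigma\big(\sqrt{2\Lambda}+\sqrt{2\ln(1/\beta)}\big). \tag{6}
$$

Fix $\beta\in(0,1)$ and any event $\mathcal E$ of probability at least $\beta$. Define
$$
b=\ln\frac{2(1+\theta)}{\beta},\qquad y_t=\sqrt{2\big(b+\mathbb E[Y_t\mid\mathcal E]\big)} .
$$

**Lemma 2.** *If $v(L'_t,R'_t)$ is $\tau$-sub-Gaussian, then $\mathbb E[v(L_t,R_t)_+\mid\mathcal E]\le\tau y_t$.*

*Proof.* Write $V=v(L_t,R_t)$. By Jensen's inequality, (5), and $e^{\lambda x_+}\le1+e^{\lambda x}$,
$$
\exp\big(\mathbb E[\lambda V_+-Y_t\mid\mathcal E]\big)\le\frac{\mathbb E\,e^{\lambda V_+-Y_t}}{\beta}\le\frac{2(1+\theta)}{\beta}\,e^{\lambda^2\tau^2/2}.
$$
Taking logarithms gives $\lambda\,\mathbb E[V_+\mid\mathcal E]\le(y_t^2+\lambda^2\tau^2)/2$. Set $\lambda=y_t/\tau$. ∎

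Apply the lemma to $L_t-R_t$. Since $c_t\le\theta$,
$$
y_{t-1}^2\le y_t^2+2\theta\sigma y_t\le(y_t+\theta\sigma)^2 .
$$
As $y_n=\sqrt{2b}$, it follows that
$$
y_{n-j}\le\sqrt{2b}+j\theta\sigma\qquad(0\le j\le s). \tag{7}
$$

Now choose the tilt so that $\theta\sigma s=\sqrt{2\Lambda}$. Then (7) at $j=s$ reads
$$
\mathbb E[Y\mid\mathcal E]\le\Lambda+2\sqrt{\Lambda b}.
$$
This holds for every event of probability at least $\beta$. The event $\{Y>\Lambda+2\sqrt{\Lambda b}\}$ would violate it, so that event has probability less than $\beta$. Substituting into (3), with $\eta s=\sqrt{2\Lambda}/((1+\theta)\sigma)$, gives our main bound.

**Theorem 3.** *Suppose Assumption 2 holds. Let $\theta=\sqrt{2\Lambda}/(\sigma s)$ and $\eta=\theta/(1+\theta)$. For every $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$
U-R(\hat h)\le(1+\theta)\,\sigma\left(\sqrt{2\Lambda}+\sqrt{2\ln\frac{2(1+\theta)}{\beta}}\right).
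$$

A budget $s\ge\sqrt{2\Lambda}/\sigma$ therefore recovers (6) up to constants. If $s$ is much larger than this, then $\theta\to0$ and we recover (6) itself, with $\beta/2$ in place of $\beta$. For example, when $\sigma=1/(2\sqrt{n-s})$ and $\sqrt{n\Lambda}\ll s\ll n$, the leading term is $(1+o(1))\sqrt{\Lambda/(2n)}$. This is Hoeffding's bound for a fresh test set of size $n$.

The value of $\sigma$ is used only for tuning, and it need not be known. Run Algorithm 1 once with $\eta=1/2$. After each number of steps $s\le n/2$ that is a power of two, compute the certificate $U_s$ with
$$
\Lambda'=\ln\big((\log_2n)/\delta\big)
$$
in place of $\Lambda$. Return the smallest $U_s$ together with its mixture. There are at most $\log_2n$ candidates, so this certifier is valid by Theorem 1 and a union bound. We can compare it with the learning curve $r_t=\mathbb E\,R(A(S'_t))$.

**Corollary 1.** *Suppose that $L'_t-R'_t$ and $R'_t-r_{t-1}$ are $\sigma$-sub-Gaussian for $n/2<t\le n$, and that $s_0=\sqrt{\Lambda'}/\sigma$ lies in $[1,n/4]$. With probability at least $1-\beta$, the certificate above is at most*
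$$
\max_{n-2s_0\le t<n}r_t+5\sigma\sqrt{\Lambda'}+4\sigma\sqrt{2\ln(4/\beta)} .
$$

*Proof.* Let $\bar r$ denote the maximum, and let $s$ be the power of two in $[s_0,2s_0)$. Since $1/2\le c_t\le1$,
$$
U_s\le\bar r+\frac2s\Big(\Lambda'+\sum_t(L_t-r_{t-1})_+\Big).
$$
By the Cauchy–Schwarz inequality, $L'_t-r_{t-1}$ is $2\sigma$-sub-Gaussian. The proof of (7) used only that $L'_t-R'_t$ is $\sigma$-sub-Gaussian, so (7) holds here with $\theta=1$ and $b=\ln(4/\beta)$. Lemma 2 then gives
$$
\mathbb E[U_s\mid\mathcal E]\le\bar r+\frac{2\Lambda'}s+2\sigma^2s+4\sigma\sqrt{2b}\le\bar r+5\sigma\sqrt{\Lambda'}+4\sigma\sqrt{2b}.
$$
This holds for every event $\mathcal E$ of probability at least $\beta$, so $U_s$ exceeds the right side with probability less than $\beta$. ∎

Suppose, for instance, that $\sigma=O(n^{-1/2})$ and that $r_{n-s}-r_n$ is of order $s/n$. The hold-out bound exceeds $r_n$ by order $\min_s(s/n+s^{-1/2})$, which is $n^{-1/3}$. For fixed $\delta$ and $\beta$, Corollary 1 reduces this to $O(\sqrt{(\ln\ln n)/n})$.

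### 5.3 Analysis with subsampled losses

At step $t$, we may draw $m$ indices uniformly with replacement and evaluate only their leave-one-out losses. Let $\hat L_t$ be the mean of these losses. We delete one of the $m$ draws, chosen with probability proportional to $1-\eta\ell_i(S_t)$. We use $\hat L_t$ and $\hat c_t=\eta/(1-\eta\hat L_t)$ in the mixture and the certificate.

For any function $\psi$, the deleted index $I$ satisfies
$$
\mathbb E\big[(1-\eta\hat L_t)\,\psi(I)\mid\text{past}\big]=\frac1t\sum_{i=1}^t\big(1-\eta\ell_i(S_t)\big)\psi(i). \tag{8}
$$
This is the only property of the deletion rule used in Lemma 1. Hence Theorem 1 holds for every $m\ge1$.

For the slack, let $\eta=1/2$ and $m\ge s$, and suppose Assumption 1 holds. Define $L_t$, $c_t$ and $Y$ from the exact leave-one-out means, as before. Given the past, $\xi_t=\hat L_t-L_t$ has mean zero and variance at most $1/(4m)$. The product
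$$
Q=\prod_t\frac{1-\eta\hat L_t}{1-\eta L_t}=\prod_t(1-c_t\xi_t)
$$
thus has mean 1 and variance at most $e^{s/(4m)}-1\le s/m$. By (8), reweighting by $Q$ gives the sequence $(S_t)$ the law it has under Algorithm 1. Using Section 5.1,
$$
\Pr(Y>1)\le\mathbb E[Q\,1(Y>1)]+\mathbb E|Q-1|\le2s\sigma+\sqrt{s/m}.
$$

Next, $\hat c_t-c_t=\hat c_tc_t\xi_t$, and both weights lie in $[1/2,1]$. Therefore
$$
\sum_t\hat c_t(\hat L_t-R_t)\le2Y+\sum_t(c_t\xi_t+\xi_t^2).
$$
The terms $c_t\xi_t$ are martingale differences, so the last sum has mean absolute value at most $\sqrt{s/(4m)}+s/(4m)\le\sqrt{s/m}$. It exceeds 1 with probability at most $\sqrt{s/m}$. Combining these bounds with (1) gives the following.

**Theorem 4.** *The subsampled method is valid for every $m$. If $\eta=1/2$, $m\ge s$ and Assumption 1 holds, its slack is at most $2(\Lambda+3)/s$ with probability at least $1-2s\sigma-2\sqrt{s/m}$.*

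With $s=\lfloor\beta/\sigma\rfloor$ and $m=\lceil s/\beta^2\rceil$, this probability is at least $1-4\beta$, and $A$ is called $O(\sigma^{-2})$ times. For $\sigma$ of order $n^{-1/2}$, this is the order of cost of one ordinary leave-one-out computation.

## 6 Lower bound on the budget

We now show that a slack of order $1/s$ is unavoidable for small $\delta$, even on an algorithm that ignores its data. A *black-box* certifier sees $S$ and the losses $\ell(A(T),z)$ for all $T\subseteq S$ and $z\in S$. It may be randomized and has unlimited computation, but it knows nothing else about $A$. Our construction uses modular counters, in the spirit of the counterexamples of [KR99, BB23].

Let $N\ge2n$ be a multiple of $2s$. An example is a pair $z=(u,v)$, where $u$ is uniform on $\{1,\dots,N\}$ and $v$ is an independent fair bit. The algorithm $A_0$ always returns a predictor with loss $v$, whose risk is $1/2$. Run a valid black-box certifier on $A_0$. Let $U_0$ be its certificate and $\mu_0$ its mixing distribution over subsamples.

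Fix an integer $1\le q\le2s$, and define a random algorithm $A_1$ as follows. Partition $\{1,\dots,N\}$ uniformly at random into $2s$ numbered classes of equal size. Draw $a_1,\dots,a_q$ independently and uniformly modulo $s+1$. Call a class $j\le q$ *active* for $T$ if $|T|\ge n-s$ and the number of examples of $T$ in class $j$ is congruent to $a_j$. The predictor $A_1(T)$ has loss 1 at $(u,v)$ if $u$ lies in an active class and does not occur in $T$. Otherwise its loss is $v$.

Let $\mathcal F$ be the event that all $q$ classes are active for $S$. It has probability $(s+1)^{-q}$ and is independent of $S$, the partition and the certifier's coins. On $\mathcal F$, consider any $T\subseteq S$ with $|T|\ge n-s$. Since at most $s$ examples are omitted, a class $j\le q$ is active for $T$ exactly when it contains no omitted example. Thus $A_1$ and $A_0$ give the same value for every loss that the certifier can see. On $\mathcal F$, the certifier therefore outputs $(U_0,\mu_0)$ for $A_1$ as well.

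For such a $T$, consider the fraction of values $u$ that do not occur in $S$ and lie in a class $j\le q$ containing no omitted example. Let $W$ be the average of this fraction over $T\sim\mu_0$. On $\mathcal F$, the mixture output for $A_1$ has risk at least $(1+W)/2$.

Condition on $S$ and the certifier's coins. At least half of the values $u$ are absent from $S$. Each lies in one of the first $q$ classes with probability $q/(2s)$. Given this, its class contains an omitted example with probability at most $s\cdot\frac1{2s}=\frac12$. So the conditional mean of $W$ is at least $q/(8s)$. Since $W\le q/(2s)$ always, the conditional probability that $W>q/(16s)$ is at least
$$
\frac{1/8-1/16}{1/2-1/16}=\frac17 .
$$
The certifier fails on $A_1$ if $\mathcal F$ occurs, $W>q/(16s)$ and $U_0\le\frac12+\frac q{32s}$. Its failure probability is at most $\delta$ for every realization of $A_1$, which proves the following.

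**Theorem 5.** *For every valid black-box certifier with budget $s$, and every integer $1\le q\le2s$,*
$$
\Pr\Big(U_0\le\frac12+\frac{q}{32s}\Big)\le7\delta\,(s+1)^q .
$$

Let $\delta\le1/(14n)$ and take $q=\min\{2s,\lfloor\ln(1/(14\delta))/\ln n\rfloor\}$. Then the slack on $A_0$ is $\Omega(\min\{1,\Lambda/(s\ln n)\})$ with probability at least $1/2$. For $\Lambda=o(n)$, a slack of $O(\sqrt{\Lambda/n})$ thus requires $s=\Omega(\sqrt{n\Lambda}/\ln n)$. Theorem 3 attains this slack with $s=O(\sqrt{n\Lambda})$.

## 7 Application to conformal prediction

Split conformal prediction has a coverage guarantee that holds with high probability over the training data [Vov12], but it needs a separate calibration set. Full conformal prediction [VGS05] trains on all the data. Bian and Barber [BB23] showed that it has no such guarantee in general, and Liang and Barber [LB23] obtained one under stability. A few tilted deletions give the guarantee with no assumption.

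Let $V(z;T)$ be any score that is symmetric in $T$, such as the residual at $z$ of a model fitted to $T$. Fix a target miscoverage $\alpha\in(0,1)$ and an integer $1\le k<n\alpha$. Let $A(T)$ be the full conformal predictor. It covers $z=(x,y)$ if at least $k$ examples $z'\in T$ satisfy
$$
V(z';T\cup\{z\})\ge V(z;T\cup\{z\}).
$$
The loss is the indicator of miscoverage. Among any $k+1$ examples of a sample, the one with the lowest score is covered when left out. Hence $L_t\le k/t$, and one model fit yields all the leave-one-out losses.

Run the deletions of Algorithm 1 with $\eta=1$ and $s=n-\lfloor k/\alpha\rfloor$. Each step removes a uniformly random covered example, and one exists because $t>k$. Lemma 1 still holds. Terms of $G$ with zero numerator are omitted, and a term with zero denominator has zero numerator almost surely under i.i.d. sampling. So each fraction has conditional mean at most 1.

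Let $\bar R=\frac1s\sum_tR_t$ be the miscoverage of the *uniform* mixture of the $h_t$. If $\bar R>\alpha$, the inequality of arithmetic and geometric means gives $\prod_t(1-R_t)\le(1-\alpha)^s$. In that case
$$
\ln M_{n-s}\ge\sum_tf(t),\qquad\text{where } f(x)=\ln\frac{1-k/x}{1-\alpha}.
$$
The function $f$ is increasing and vanishes at $k/\alpha$. It is the derivative of $x\,\mathrm{kl}(k/x\,\|\,\alpha)$, where $\mathrm{kl}$ is the binary relative entropy. Therefore
$$
\sum_tf(t)\ge\int_{k/\alpha}^nf(x)\,dx=n\,\mathrm{kl}(k/n\,\|\,\alpha).
$$
Markov's inequality for $M_{n-s}$ now gives the result.

**Corollary 2.** *For every symmetric score and every distribution,*
$$
\Pr(\bar R>\alpha)\le\exp\big(-n\,\mathrm{kl}(k/n\,\|\,\alpha)\big).
$$

This is the Chernoff bound for split conformal prediction with $n$ *additional* calibration examples. Since $\mathrm{kl}(a\|\alpha)\ge(\alpha-a)^2/(2\alpha)$ for $a\le\alpha$, the choice $k=\lfloor n\alpha-\sqrt{2n\alpha\Lambda}\rfloor$, when positive, makes the bound at most $\delta$. It deletes at most $\sqrt{2n\Lambda/\alpha}+1/\alpha+1$ examples.

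## 8 Conclusion and Discussions

We have shown that the accuracy of leave-one-out cross-validation can be used in a confidence bound without being assumed. The tilted method is valid for all algorithms and tight whenever the ordinary estimate is accurate. At precision $\sqrt{\Lambda/n}$, it gives up a nearly minimal number of training examples.

The certificate is one-sided, and it concerns a mixture of predictors, as do the guarantees of [BKL99]. It does not bound the error of the unmodified cross-validation estimate, which can be a constant. We do not know whether accuracy alone permits a two-sided interval, or a certificate for a single predictor under a nonconvex loss. The optimal budget for constant $\delta$ also remains open.
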